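# Unwrapping versus Consensus: How Many ADMM Iterations Can Transpose Reduction Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unwrapped ADMM was proposed as a faster alternative to consensus ADMM, especially for data that differ across nodes. We determine how large its advantage in iteration count can be. Consider a finite convex loss and a data matrix of full column rank, and suppose unwrapped ADMM halves the distance to the primal-dual solution set in $h$ iterations from every nearby start. Then consensus ADMM with a suitable stepsize does so in $O(\eta^2h^2)$ iterations. Here $\eta$ compares the local Gram matrices with the global one, and is at most $\sqrt N$ for whitened data on $N$ nodes. An example with two features attains this bound.

In the other direction, the gap can be exponential. Consider least absolute deviations on $m$ Gaussian samples, with the numbers of features and nodes fixed. With probability close to one, consensus ADMM reaches accuracy $m^{-2}$ in $O(\log m)$ iterations however the rows are partitioned. Unwrapped ADMM, with any stepsize fixed in advance, needs $\Omega(\sqrt m)$.

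## 1 Introduction

This paper concerns the model fitting problem
$$\text{minimize}\quad f(Dx)=\sum_{i\le N}f_i(D_ix),\tag{1}$$
where node $i$ stores the block of rows $D_i$ of a matrix $D\in\mathbb R^{m\times n}$. We assume throughout that $D$ has full column rank, that each $f_i$ is finite and convex, and that a minimizer exists.

Consensus ADMM solves (1) by giving each node a copy of $x$. Goldstein, Taylor, Barabin and Sayre [1] instead split the problem at $y=Dx$, and use the aggregated matrix $D^TD$ to solve a global least-squares problem in each iteration. In their experiments this *unwrapped* method is much faster, particularly on heterogeneous data. Their theory, however, does not compare the two methods.

We make the comparison problem by problem. It is governed by
$$\eta=\frac\alpha\beta\ge1,\qquad \alpha=\max_i\|D_i\|,\qquad\beta=\frac{\sigma_{\min}(D)}{\sqrt N}.$$
If the features are whitened, so that $D^TD$ is a multiple of $I$, then $\eta\le\sqrt N$.

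Section 4 shows that a halving time of $h$ for unwrapped ADMM implies a halving time of $O(\eta^2h^2)$ for suitably tuned consensus ADMM. Anchoring reduces this to $O(\eta h)$. Section 5 shows that both bounds are optimal. Section 6 shows that no converse holds. For least absolute deviations on tall Gaussian data, consensus ADMM has a linear rate independent of $m$, while the halving time of unwrapped ADMM grows at least linearly in $m$.

All of these results count iterations, which are rounds of communication. They do not measure local computation.

## 2 Related Work

General bounds for ADMM are sublinear, and the usual last-iterate residual bound cannot be improved [2]. Explicit linear rates are known for smooth, strongly convex terms [3]. For consensus methods they typically require every local objective to be strongly convex [4, 5].

Linear convergence also follows from an error bound [6, 7], and conversely implies one [8]. Restarted anchoring takes the square root of the resulting iteration count [9, 10]. We use these facts, and our step is to transfer an error bound between the two splittings at the optimal cost.

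For piecewise linear problems, the eventual rate is set by an angle between subspaces [11, 12]. Global rates of primal-dual methods involve Hoffman constants or the distance to degeneracy [13]. On random linear programs they have been bounded by polynomials in the problem size [14]. We know of no earlier tight comparison of the two splittings, nor of a global linear rate independent of the sample size for consensus ADMM with a nonsmooth regression loss.

## 3 Background

Both methods minimize a convex function $F$ over a subspace $V$.

- **Unwrapped ADMM** takes $F=f$ and $V=\operatorname{range}D$.
- **Consensus ADMM** takes $F(x_1,\dots,x_N)=\sum_if_i(D_ix_i)$ and $V=\{x_1=\dots=x_N\}$.

Let $P$ be the orthogonal projection onto $V$, let $Q=I-P$, and let $\operatorname{prox}$ be the proximal map of $F/\tau$. ADMM with stepsize $\tau$ is
$$v^{k+1}=P(y^k-\lambda^k),\quad y^{k+1}=\operatorname{prox}(v^{k+1}+\lambda^k),\quad\lambda^{k+1}=\lambda^k+v^{k+1}-y^{k+1}.$$
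The server's estimate $x^k$ is given by $v^k=Dx^k$ or by $v^k=(x^k,\dots,x^k)$, respectively.

Every *state* $z$ splits uniquely as $z=y+\lambda$ with $y=\operatorname{prox}(z)$ and $\tau\lambda\in\partial F(y)$. The iterates have this form after one step, so we assume it from the start. Then $z^{k+1}=Tz^k$, where
$$Tz=Py+Q\lambda,\qquad r(z):=z-Tz=Qy+P\lambda.\tag{2}$$
The maps $2T-I$ and $z\mapsto y-\lambda$ are nonexpansive, and $z^k$ converges to a fixed point of $T$ [15]. Fixed points correspond to primal-dual solutions. Writing $\operatorname{dist}(z)$ for the distance to the set of fixed points, we have
$$\operatorname{dist}(Tz)^2\le\operatorname{dist}(z)^2-\|r(z)\|^2,\qquad\|r(Tz)\|\le\|r(z)\|.\tag{3}$$

For $R\in(0,\infty]$, the **halving time** $H(\tau,R)$ is the least $k\ge1$ such that $\operatorname{dist}(T^kz)\le\operatorname{dist}(z)/2$ whenever $\operatorname{dist}(z)\le R$. Subscripts $u$ and $c$ distinguish the two methods.

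An **averaged scheme** takes $z^{k+1}$ to be a convex combination, with weights fixed in advance, of the points $z^j$ and $(2T-I)z^j$ for $j\le k$. This covers plain ADMM, relaxation, scheduled restarts, and the **anchored** iteration
$$z^{k+1}=\tfrac1{k+2}z^0+\tfrac{k+1}{k+2}(2T-I)z^k.$$
Lieder [9] proved that the anchored iteration satisfies $\|r(z^k)\|\le\operatorname{dist}(z^0)/(k+1)$.

We need two standard facts.

**Lemma 1.** *Suppose $\operatorname{dist}(z)\le K\|r(z)\|$ whenever $\operatorname{dist}(z)\le R$. On this region, each ADMM step multiplies $\operatorname{dist}^2$ by at most $1-K^{-2}$, so $H(\tau,R)\le\lceil K^2\ln4\rceil$. The anchored iteration halves the distance in $\lfloor2K\rfloor$ steps.*

*Proof.* The first claim follows from (3). Anchored iterates satisfy $\operatorname{dist}(z^k)\le\operatorname{dist}(z^0)$, so Lieder's bound gives the second. ∎

**Lemma 2.** *Suppose the fixed point $z^\star$ is unique, and that near it $\operatorname{prox}(z)-\operatorname{prox}(z^\star)$ is the orthogonal projection of $z-z^\star$ onto a subspace $\mathcal L$. If a unit vector $v\in V$ lies within distance $\sigma$ of $\mathcal L$, then $H(\tau,R)\ge3/(4\sigma^2)$ for every $R$. From $z^\star+tv$ with $t>0$ small, every averaged scheme needs at least $1/(4\sigma)$ steps to halve the distance.*

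*Proof.* Measure $z,y,\lambda$ from their values at $z^\star$. In a small ball, which the iterates never leave, $T$ is linear and $\langle Tz,r(z)\rangle=\langle y,\lambda\rangle=0$. For $z^0=tv$ we have $Qy=-Q\lambda$, so $\|r(z^0)\|=\|\lambda\|\le\sigma t$. Hence $\|T^kz^0\|^2\ge(1-k\sigma^2)t^2$.

In an averaged scheme, $z^j$ is the image of $z^0$ under a polynomial in $T$ of norm at most one. Thus $\|r(z^j)\|\le\sigma t$, and induction gives $\|z^k-z^0\|\le2k\sigma t$. ∎

## 4 What Unwrapping Can Gain: A Bound for General Losses

**Theorem 1.** *If $H_u(\tau,R)\le h$, then*
$$H_c(\alpha\beta\tau,\,R/\beta)\le36\,\eta^2h^2.$$
*With the same stepsize and radius, anchored consensus ADMM halves the distance in at most $10\eta h$ steps.*

*Proof.* We may assume $h=H_u(\tau,R)$. We first show that every unwrapped state satisfies
$$\min\{\operatorname{dist}(z),R\}\le2h\|r(z)\|.\tag{4}$$
If $\operatorname{dist}(z)\le R$, then $T^h$ lowers the distance by at least $\operatorname{dist}(z)/2$. Otherwise, take $z'$ with $\operatorname{dist}(z')=R$ on the segment from $z$ to its nearest fixed point. Then
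$$\operatorname{dist}(T^hz)\le\|z-z'\|+R/2=\operatorname{dist}(z)-R/2.$$
In both cases (4) follows from $\|z-T^hz\|\le h\|r(z)\|$.

Now let $E=\operatorname{blockdiag}(D_1,\dots,D_N)$, so that $\|E\|=\alpha$. Take a consensus state $z_c=y_c+\lambda_c$ with $\operatorname{dist}(z_c)\le R/\beta$. Let $\bar x$ be the mean of the blocks of $y_c$, and let $\varepsilon=\|r_c(z_c)\|$. By the chain rule, $\lambda_c=E^T\nu/(\alpha\beta\tau)$ for some $\nu\in\partial f(Ey_c)$.

Form the unwrapped state $z=y+\lambda$ with $y=Ey_c$ and $\lambda=\nu/\tau$. Then
$$\|Qy\|\le\|y-D\bar x\|\le\alpha\|Q_cy_c\|,\qquad \|P\lambda\|\le\frac{\|D^T\nu\|}{\tau\beta\sqrt N}=\alpha\|P_c\lambda_c\|.$$
Therefore $\|r(z)\|\le\alpha\varepsilon$. If $\operatorname{dist}(z)>R$, then (4) gives $\operatorname{dist}(z_c)\le R/\beta\le2\eta h\varepsilon$.

Otherwise, let $Dx^\star+\lambda^\star$ be the fixed point nearest to $z$. Monotonicity of $\partial f$ and (4) give
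$$\|y-Dx^\star\|^2+\|\lambda-\lambda^\star\|^2\le\operatorname{dist}(z)^2\le(2h\alpha\varepsilon)^2.$$
The pair $y_c^\star=(x^\star,\dots,x^\star)$, $\lambda_c^\star=E^T\lambda^\star/(\alpha\beta)$ gives a consensus fixed point, and
$$\|\lambda_c-\lambda_c^\star\|\le\frac{\|\lambda-\lambda^\star\|}\beta,\qquad \|y_c-y_c^\star\|\le\varepsilon+\frac{\|D(\bar x-x^\star)\|}{\beta}\le\varepsilon+\frac{\alpha\varepsilon+\|y-Dx^\star\|}\beta.$$
Adding these yields $\operatorname{dist}(z_c)\le(1+\eta+2\sqrt2\,\eta h)\varepsilon$.

In either case,
$$\operatorname{dist}(z_c)\le5\eta h\,\|r_c(z_c)\|,\tag{5}$$
and Lemma 1 completes the proof. ∎

### 4.1 Smooth Losses

For a smooth loss, the dependence on $\eta$ is nearly linear even without anchoring.

**Theorem 2.** *If $H_u(\tau,R)\le h$ and $\nabla f$ is $L$-Lipschitz, then*
$$H_c(\alpha\beta\tau,\,R/\beta)=O\big(\eta\,(h+L/\tau)\log(2\eta h)\big).$$

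*Proof.* Divide the consensus objective $F$ by its stepsize. Then $\lambda^j=\nabla F(y^j)$, and $\nabla F$ has Lipschitz constant $\ell=\eta L/\tau$. Put $K=5\eta h$, $p_j=P\lambda^j$, $q_j=Qy^j$ and $r_j=p_j+q_j$. By (2),
$$P(y^{j-1}-y^j)=p_j,\qquad Q(\lambda^{j-1}-\lambda^j)=q_j.$$
Cocoercivity of $\nabla F$ therefore gives
$$\frac{\|q_j\|^2}\ell\le\langle y^{j-1}-y^j,\lambda^{j-1}-\lambda^j\rangle=\langle r_j,r_{j-1}-r_j\rangle\le\frac{\|r_{j-1}\|^2-\|r_j\|^2}2.$$

To control $p_j$, use the Lagrangian gap $\psi_j=F(y^j)-\langle\lambda^j,q_j\rangle-\min_VF$, which plays the role of the mixed potential of Brayton and Moser [16]. It tends to zero. Convexity and (5) give
$$\psi_{j-1}-\psi_j\ge\|p_j\|^2-\langle q_j,q_{j-1}\rangle,\qquad\psi_j\le\|p_j\|\operatorname{dist}(z^{j+1})\le K\|r_j\|^2.$$
Summing over $j>k$, we obtain
$$S_k:=\sum_{j\ge k}\|r_j\|^2\le\|r_k\|^2+\psi_k+\tfrac12\|q_k\|^2+2\sum_{j>k}\|q_j\|^2\le(K+\ell+2)\|r_k\|^2.$$
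Since $S_{k+1}=S_k-\|r_k\|^2$ and $S_0\le\operatorname{dist}(z^0)^2$, it follows that
$$\operatorname{dist}(z^k)^2\le K^2S_k\le K^2e^{-k/(K+\ell+2)}\operatorname{dist}(z^0)^2.\qquad∎$$

The blocks $D_i$ may all be rank deficient here. For least squares, $H_u(1,\infty)=1$, so consensus has halving time $O(\eta\log2\eta)$. This is optimal up to the logarithm. Indeed, for $N=2$ and $D_1=D_2=\operatorname{diag}(\eta,1)$, the consensus map has eigenvalues $\tau/(1+\tau)$ and $\eta^2/(\eta^2+\tau)$, and one of them is at least $\eta/(1+\eta)$.

## 5 Attaining the Bound: A Problem with Two Features

The example uses a duplicated row. Its loss damps the oscillation of unwrapped ADMM, but has no effect on the consensus sub-problems near the solution.

**Theorem 3.** *There are absolute constants $c,h_0>0$ with the following property. For all $N\ge2$, $s\in(0,1]$ and $h\ge h_0$, there is a problem (1) with a coordinate-separable loss, $D^TD=2\operatorname{diag}(1,s^2)$ and $N/(2s^2)\le\eta^2\le N/s^2$, such that*
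$$H_u(\tau_0,1)\le h\ \text{ for some }\tau_0,\qquad H_c(\tau,R)\ge c\,\eta^2h^2\ \text{ for all }\tau,R.$$
*Every averaged consensus scheme needs at least $c\,\eta h$ steps to halve the distance from some starts arbitrarily near the solution.*

The case $s=1$ shows that the factor $N$ remains after whitening.

*Proof.* For small $a>0$, define the unit vectors $u=(1,1,0)^T/\sqrt2$ and $v=(a,a,\sqrt{1-2a^2})^T$. Let
$$D_1=[\,u,\ sv\,],\qquad D_2=[\,u,\ -sv\,],\qquad f_1(y)=f_2(y)=|y_1|+\tfrac12y_2^2.$$
The other nodes hold no data. The formula for $D^TD$ is immediate, and $1\le\alpha^2\le2$ gives the range of $\eta$. Both methods have the unique fixed point $0$.

*Unwrapped ADMM.* Take $\tau_0=a$. On the unit ball, the proximal map acts on each node as $J=\operatorname{diag}(0,\frac a{1+a},1)$. Pass to the normalized sum and difference of the two nodes' states. Then $T$ becomes $T_u\oplus T_v$, where $T_w=I-J+ww^T(2J-I)$. Direct computation gives
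$$\|T_u\|_F^2=1-\frac a{(1+a)^2},\qquad T_v=I+aA+O(a^2),\qquad A=\begin{pmatrix}0&0&1\\0&-1&1\\-1&-1&0\end{pmatrix}.$$
The characteristic polynomial of $A$ is $t^3+t^2+2t+1$. Its roots have negative real parts by the Routh–Hurwitz test, so we can fix $t_0\ge8$ with $\|e^{t_0A}\|\le1/4$.

For $k=\lceil t_0/a\rceil$ we have $\|T_u^k\|\le e^{-1}$, and $T_v^k\to e^{t_0A}$ as $a\to0$. Thus $H_u(a,1)\le2t_0/a$ for all small $a$. Choose $a=2t_0/h$.

*Consensus ADMM.* The first two rows of $D_i$ coincide. Hence, for every $\tau$, the proximal map near $0$ is the projection onto
$$\mathcal L=\{(x_1,\dots,x_N):(D_1x_1)_1=(D_2x_2)_1=0\}.$$
The unit vector with all blocks equal to $(0,1)/\sqrt N$ lies in $V$. Its squared distance from $\mathcal L$ is at most $4s^2a^2/N\le4a^2/\eta^2$. Lemma 2 gives both lower bounds. ∎

## 6 What Unwrapping Can Lose: Least Absolute Deviations

We now use the Gaussian regression model of [1], with the absolute loss. Let $D$ and $\xi$ have independent standard Gaussian entries. Let $b=Dx_{\rm true}+\xi$, where $x_{\rm true}$ is fixed and $\|x_{\rm true}\|\le\sqrt n$. The objective is
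$$\Phi(x)=\|Dx-b\|_1.$$
Unwrapped ADMM is the textbook splitting for this problem [17, §6.1].

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $\delta\in(0,1)$, $M=(2nN/\delta)^C$ and $m\ge M$. Fix in advance a stepsize $\tau_0$ and an averaged scheme, such as plain ADMM. With probability at least $1-\delta$, the minimizer $x^\star$ is unique and:*

*(a) For every partition of the rows among $N$ nodes, $H_c(m,1)\le M$. Consensus ADMM with $\tau=m$ and $z^0=0$ satisfies $\|x^k-x^\star\|\le Me^{-k/M}$ for all $k\ge1$.*

*(b) $H_u(\tau,R)\ge m/M$ for all $\tau$ and $R$.*

*(c) The chosen scheme, applied to unwrapped ADMM with stepsize $\tau_0$ and $z^0=0$, satisfies $\|x^k-x^\star\|>m^{-2}$ for all $1\le k\le\sqrt m/M$.*

The partition in (a) may depend on the data. Its stepsize follows the rule $\tau\propto m$ that was found experimentally in [1].

The proof rests on the shape of $\Phi$ around $x^\star$. Let $d_j^T$ be the rows of $D$. Almost surely $x^\star$ is unique, and its residuals vanish on a set $B$ of exactly $n$ rows, called the *basis*. The multiplier $\nu\in\partial\|\cdot\|_1(Dx^\star-b)$ with $D^T\nu=0$ is also unique, and $|\nu_j|<1$ on $B$. Define
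$$J(s)=\{j\notin B:\ |d_j^Tx^\star-b_j|\le s\|d_j\|\}.$$
The appendix proves these facts and the next lemma.

**Lemma 3.** *There is an absolute constant $C'$ such that, for $\Lambda=(2n/\delta)^{C'}$ and $m\ge\Lambda$, the following hold with probability at least $1-\delta/2$:*

1. *$\|x^\star-x_{\rm true}\|\le1$, and the singular values of $D$ lie in $[\sqrt m/2,\,2\sqrt m]$.*
2. *$\sum_{j\in B}\|d_j\|\le\Lambda$ and $\|D_B^{-1}\|\le\Lambda$.*
3. *$\sum_{j\in J(s)}(1+\|d_j\|)\le\Lambda ms$ for all $s>0$.*
4. *$\displaystyle\Phi(x^\star+u)-\Phi(x^\star)\ge\frac{\|u\|(1+m\|u\|)}{\Lambda(1+\|u\|)}$ for all $u$.*

Call this event $\mathcal G$.

### 6.1 Consensus ADMM

*Proof of Theorem 4(a).* Assume $\mathcal G$. The unique fixed point $z^\star$ has blocks $x^\star+D_i^T\nu_i/m$, where $\nu_i$ is the part of $\nu$ on node $i$. By item 1, its norm is at most $R:=\sqrt N(1+\sqrt n)+2$.

Take a state $z=y+\lambda$ with $\|z-z^\star\|\le R$, and let $\varepsilon=\|r(z)\|$. Write $y=(x_1,\dots,x_N)$, with mean $\bar x$, and $\lambda_i=D_i^T\nu_i'/m$. Here each entry of $\nu'$ is a subgradient of $|\cdot|$ at that row's residual, evaluated at its own node's point. By (2),
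$$\|x_i-\bar x\|\le\varepsilon,\qquad\|D^T\nu'\|\le m\sqrt N\varepsilon.$$
Put $u=\bar x-x^\star$ and $s=\|u\|+\varepsilon$. A row outside $B\cup J(s)$ has a residual of constant sign on the ball of radius $s$ about $x^\star$, so $\nu_j'=\nu_j$ for such rows.

*Primal error.* The quantity $|d_j^T\bar x-b_j|-\nu_j'(d_j^T\bar x-b_j)$ vanishes outside $B\cup J(s)$, and is at most $2\varepsilon\|d_j\|$ for every row. Also $\Phi(x^\star)\ge\langle\nu',Dx^\star-b\rangle$. Items 2 and 3 now give
$$\Phi(\bar x)-\Phi(x^\star)\le\langle D^T\nu',u\rangle+2\varepsilon\Lambda(1+ms).$$
If $\|u\|\ge\varepsilon$, the right side is at most $(\sqrt N+4\Lambda)\varepsilon(1+m\|u\|)$. The factor $1+m\|u\|$ cancels against item 4. Thus, in all cases,
$$s\le2\Lambda(1+R)(\sqrt N+4\Lambda)\,\varepsilon,\qquad\|y-y^\star\|\le\sqrt N\,s.$$

*Dual error.* Item 3 gives $\sum_{j\notin B}|\nu_j'-\nu_j|\|d_j\|\le2\Lambda ms$. Since
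$$D_B^T(\nu_B'-\nu_B)=D^T\nu'-\sum_{j\notin B}(\nu_j'-\nu_j)d_j,$$
item 2 gives $\|\nu_B'-\nu_B\|\le\Lambda m(\sqrt N\varepsilon+2\Lambda s)$. Consequently,
$$\|\lambda-\lambda^\star\|\le\frac1m\sum_j|\nu_j'-\nu_j|\|d_j\|\le2\Lambda s+\Lambda^2(\sqrt N\varepsilon+2\Lambda s).$$

We have shown that $\|z-z^\star\|\le K\varepsilon$, with $K$ polynomial in $\Lambda,N,R$ and independent of $m$ and the partition. Lemma 1 and the inequality $\|x^{k+1}-x^\star\|\le\|z^k-z^\star\|$ prove (a). ∎

### 6.2 Unwrapped ADMM

*Proof of Theorem 4(b).* The proximal map is soft thresholding about $b$. At the fixed point, the rows in $B$ lie strictly inside the threshold and all others lie strictly outside. Lemma 2 therefore applies with $\mathcal L=\{y:y_B=0\}$. On $\mathcal G$, any unit vector $Du$ has distance $\|D_Bu\|\le2\Lambda/\sqrt m$ from $\mathcal L$. Hence $H_u(\tau,R)\ge3m/(16\Lambda^2)$. ∎

For (c), we show that the iterates respond too weakly to a single observation. Deriving a lower bound from stability is an idea used by Chen, Jin and Yu [18].

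*Proof of Theorem 4(c).* The multiplier $\lambda$ of a state $z$ is obtained by clipping each entry of $z-b$ to $[-1/\tau_0,1/\tau_0]$. Moreover $Tz=Pz+(Q-P)\lambda$. Thus $2T-I$ is nonexpansive in $z$ and $2$-Lipschitz in $b$, so $z^k$ is $2k$-Lipschitz in $b$. The map $z\mapsto y-\lambda=z-2\lambda$ has the same two properties. It follows that $x^k$ is $(4k/\sqrt m)$-Lipschitz in $b$ whenever $\sigma_{\min}(D)\ge\sqrt m/2$.

Fix $k\le\sqrt m/(8\Lambda)$, and let $\mathcal S$ be the event $\|x^k-x^\star\|\le m^{-2}$. Fix a candidate basis $B$ and an index $j\in B$, and condition on all the data except $t=b_j$. Suppose that for some value $t_0$, the basis is $B$ and $\mathcal G\cap\mathcal S$ holds.

Let $\gamma=1/(\Lambda^2m)$. For $|t-t_0|<\gamma$, the point $D_B^{-1}b_B$ moves by less than $1/(\Lambda m)$. By item 3, no other residual changes sign. The same multiplier still certifies optimality, so the basis is $B$ throughout this interval.

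If another value $t$ gives basis $B$ and satisfies $\mathcal S$, then
$$\frac{|t-t_0|}\Lambda\le\|x^\star(t)-x^\star(t_0)\|\le\frac2{m^2}+\frac{|t-t_0|}{2\Lambda}.$$
Hence $|t-t_0|\le4\Lambda/m^2<\gamma$.

At $t_0$ we have $|\xi_j|=|d_j^T(x^\star-x_{\rm true})|\le\Lambda$, so the density of $t$ varies by a factor of at most two on the interval. Comparing lengths and removing the conditioning gives
$$\Pr(\mathcal G\cap\mathcal S,\text{ basis }B)\le\frac{8\Lambda^3}m\Pr(\text{basis }B).$$
Sum over $B$ and over $k\le\sqrt m/(8\Lambda)$. The total is at most $\Lambda^2/\sqrt m$, which is at most $\delta/2$ when $C$ is large enough. ∎

## 7 Discussion

### 7.1 The Role of Heterogeneity

The heterogeneous benchmark of [1] adds a Gaussian scalar $g_i$ to every entry of $D_i$. For $n\ge2$ and equally sized standard Gaussian blocks whose height tends to infinity, $\eta^2$ tends to $1+n\max_ig_i^2$. This is of order $n\log N$ for large $N$. Whitening divides it by $1+\frac nN\sum_ig_i^2$, leaving order $\log N$. In this model, a single use of $D^TD$ therefore removes most of the factor $\eta$ in Theorems 1 and 2.

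The factor can be removed entirely by letting node $i$ measure its consensus penalty in the seminorm $\|D_i\cdot\|$. This method is ADMM for $f$ restricted to $U=\prod_i\operatorname{range}D_i$, with $V=\operatorname{range}D$. Each of its states is the projection onto $U$ of an unwrapped state with the same residual, and fixed points project to fixed points. It therefore inherits (4). With anchoring, it halves the distance in $4h$ steps for every partition.

### 7.2 Rounds and Running Time

Both methods exchange one $n$-vector per node in each direction per iteration, but the consensus sub-problems cost much more to solve. Our results are therefore compatible with the timings in [1]. Theorem 4 concerns optimization accuracy well below the statistical error. It is proved only for the absolute loss on Gaussian data, and we leave the analogous statement for support vector machines open.

## 8 Conclusion

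For finite convex losses, a halving time of $h$ for unwrapped ADMM guarantees a halving time of $O(\eta^2h^2)$ for tuned consensus ADMM, and this bound is best possible. There is no guarantee in the opposite direction. For least absolute deviations on tall Gaussian data, unwrapping turns a logarithmic number of rounds into a polynomial one.

## Appendix: The Data as Seen from the Minimizer

The difficulty in Lemma 3 is that $x^\star$ depends on every row. We remove this dependence by summing over bases, as in the exact distribution of regression quantiles [19] and the average-case analysis of linear programs [20].

Let $G=[D,-\xi]$, with rows $g_j^T\in\mathbb R^{n+1}$. Minimizing $\Phi$ amounts to minimizing $\|Gw'\|_1$ subject to $\langle c,w'\rangle=1$, where $c$ is the last coordinate vector. Write the solution as $(x^\star-x_{\rm true},1)=\omega w$ with $\|w\|=1$. Optimality says that $G^T\nu$ is a positive multiple of $c$, and so
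$$\omega=\|G^T\nu\|/\|Gw\|_1.$$

Define a *reference law* $\Pr_0$ for $(G,B,w,\nu)$ as follows. The matrix $G$ is standard Gaussian, $B=\{1,\dots,n\}$, and $w$ is a unit null vector of $G_B$ with a random sign. The vector $\nu_B$ is independent and uniform on $[-1,1]^n$, and $\nu_j=\operatorname{sign}(g_j^Tw)$ for $j\notin B$. Under this law, the rows outside $B$ are independent of $w$.

**Lemma 4.** *Let $m\ge12n^2$. If an event $\mathcal E$ concerning $(G,B,w,\nu)$ is invariant under row permutations and rotations of $\mathbb R^{n+1}$, then*
$$\Pr(\mathcal E)^2\le2(n+1)\Pr\nolimits_0(\mathcal E).$$

*Proof.* By rotation invariance, we may take $c$ uniform on the sphere $S^n$ and independent of $G$. Almost surely any $n+1$ rows of $G$ are independent. Some minimizer is then a positive multiple of one of the $2\binom mn$ unit null vectors $w$ of the matrices $G_B$.

Such a $w$ is optimal exactly when $c$ is a positive multiple of $G^T\nu$, with $\nu_B\in[-1,1]^n$ and $\nu_j=\operatorname{sign}(g_j^Tw)$ outside $B$. Almost surely $\nu_B$ is interior to the cube. This gives the uniqueness claims of Section 6.

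The map $\nu_B\mapsto G^T\nu$ has Jacobian $W=\sqrt{\det(G_BG_B^T)}$. Its image lies in a hyperplane at distance $Y=\|Gw\|_1$ from the origin, and radial projection from that hyperplane to $S^n$ has Jacobian at most $Y^{-n}$. Hence
$$\Pr(\mathcal E)\le\frac{2\binom mn2^n}{|S^n|}\,\mathbb E_0[\mathbf 1_{\mathcal E}WY^{-n}],\qquad|S^n|=\frac{2\pi^{(n+1)/2}}{\Gamma(\frac{n+1}2)}.$$

Under $\Pr_0$, the variables $W$ and $Y$ are independent, $\mathbb E_0W^2=(n+1)!$, and $Y$ is a sum of $m-n$ independent half-normal variables. The exponential density with the same mean, minus the half-normal density, has sign pattern $+,-,+$. Replacing each half-normal by that exponential therefore cannot decrease the expectation of a convex function [21]. The moments of the gamma distribution give
$$\mathbb E_0Y^{-2n}\le(\pi/2)^n(m-3n)^{-2n}.\tag{6}$$

By Cauchy–Schwarz,
$$\Pr(\mathcal E)^2\le(n+1)\cdot\frac{2^n\Gamma(\frac{n+1}2)^2}{\pi\,n!}\cdot\Big(\frac m{m-3n}\Big)^{2n}\Pr\nolimits_0(\mathcal E).$$
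The second factor is at most one for $n=0,1$, and decreases when $n$ increases by two. The third factor is at most two because $m\ge12n^2$. ∎

*Proof of Lemma 3.* The bounds on the singular values of $D$ are standard. Below, $\Lambda_0$ denotes a sufficiently large fixed power of $2n/\delta$. We establish four invariant properties under $\Pr_0$, each with failure probability at most $\delta'=\delta^2/(256n)$. By Lemma 4, they hold together under $\Pr$ with probability at least $1-\delta/4$.

**Item 1.** The component of $G^T\nu$ orthogonal to $w$ is independent of $Y$, and has second moment at most $mn$. By (6) and Jensen's inequality, $\mathbb E_0(\omega^2-1)=O(n/m)$. Markov's inequality gives $\omega^2\le2$, which is $\|x^\star-x_{\rm true}\|\le1$. Consequently, every $u\in\mathbb R^n$ has a decomposition
$$(u,0)=tw+v,\qquad v\perp w,\qquad\|u\|/\sqrt2\le\|v\|\le\|u\|.\tag{7}$$

**Item 2.** Under $\Pr_0$, the distance from one row of $G_B$ to the span of the others has the $\chi_2$ distribution. The smallest singular value $\sigma_n(G_B)$ is at least $n^{-1/2}$ times the least such distance. Union bounds and Markov's inequality give
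$$\sum_{j\in B}\|g_j\|\le\Lambda_0,\qquad\sigma_n(G_B)\ge1/\Lambda_0,\qquad\min_{j\in B}(1-|\nu_j|)\ge1/\Lambda_0.$$
Item 2 follows because $\|d_j\|\le\|g_j\|$ and $D_Bu=G_Bv$ in (7).

**Item 3.** For $j\notin B$, let $\theta_j=|g_j^Tw|/\|g_j\|$. Under $\Pr_0$, this variable is independent of $\|g_j\|$, and its distribution function satisfies $p(s)\le s\sqrt{n+1}$. The process
$$\frac1{p(s)}\sum_{j\notin B}(1+\|g_j\|)\mathbf 1\{\theta_j\le s\}$$
is a nonnegative martingale as $s$ decreases. By Doob's inequality, it never exceeds $2m\sqrt{n+1}/\delta'$, except with probability $\delta'$. The actual residuals are $\omega g_j^Tw$ with $\omega\ge1$, so $j\in J(s)$ implies $\theta_j\le s$. This proves item 3.

**Item 4.** Let $\Psi(w')=\|Gw'\|_1-\nu^TGw'$. This function is sublinear, vanishes at $w$, and receives a nonnegative contribution from each row.

For $v\perp w$, the rows in $B$ contribute at least $\|v\|/\Lambda_0^2$ to $\Psi(w+v)$. A row $j\notin B$ contributes
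$$2\big(\tilde g_j^Tv-|g_j^Tw|\big)_+,$$
where $\tilde g_j$ is the projection of $-\nu_jg_j$ onto $w^\perp$. Under $\Pr_0$ and given $w$, the $\tilde g_j$ are standard Gaussian in $w^\perp$ and independent of the numbers $g_j^Tw$.

Put $s_0=C_1(n+\log(1/\delta'))/m$ for a large absolute constant $C_1$, and take a dyadic $s\in[s_0,1]$. Except with probability $e^{-\Omega(ms)}$, both of the following hold:

- By Chernoff's bound, at least $ms/10$ rows outside $B$ have $|g_j^Tw|\le s/4$.
- By the Vapnik–Chervonenkis inequality for halfspaces, for every unit $\hat v\perp w$, at least a tenth of those rows have $\tilde g_j^T\hat v\ge1$. (Each such halfspace has Gaussian measure greater than $0.15$.)

These imply $\Psi(w+v)\ge m\|v\|^2/200$ whenever $s/2\le\|v\|\le s$. The failure probabilities over all dyadic $s\ge s_0$ sum to at most $\delta'$. For $\|v\|\le s_0$ we use only the rows in $B$, noting that $ms_0$ is polynomially bounded in $n/\delta$. Altogether,
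$$\Psi(w+v)\ge\|v\|(1+m\|v\|)/\Lambda_0^3\qquad(v\perp w,\ \|v\|\le1).$$

Finally, take $u\in\mathbb R^n$, decompose it as in (7), and set $\rho=2+\|u\|\ge\omega+t$. Using $D^T\nu=0$, sublinearity and $\Psi(w)=0$, we get
$$\Phi(x^\star+u)-\Phi(x^\star)=\Psi\big((\omega+t)w+v\big)\ge\rho\,\Psi(w+v/\rho)\ge\frac{\|v\|}{\Lambda_0^3}\Big(1+\frac{m\|v\|}\rho\Big).$$
Together with (7), this gives item 4. ∎
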